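# Disentanglement with Slot Noise: Optimal Factorial Codes for Uniform Compositional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised disentanglement needs an inductive bias, and it is seldom known why a given bias works. A recent autoencoder based on holographic reduced representations (HRRs) was found to be both disentangled and robust to latent noise. We prove that, in a discrete model, optimal robustness forces disentanglement. The data have independent uniform factors with $k$ values each. The squared distance between two samples is a nonnegatively weighted count of the groups of factors on which they differ, and each group has at most $r$ factors. We compare all lossless encoders into independent uniform $k$-ary slots, under symmetric memoryless slot noise, with the best decoder for squared error. If $r\le2$, or if $k\ge Kr$ for a large absolute constant $K$, disentangled codes are optimal at every noise level. They are the only optimal codes exactly when, for any two factors, each occurs in a group without the other. For $k\ge Kr$, the excess loss bounds a weighted error in recovering the factors, with a constant independent of the numbers of factors and slots. This extends to true HRR cross-talk when there are many slots, the dimension is proportional to their number, and the HRR vectors are redrawn on each pass. The range $r\le k/K$ is optimal up to a factor $O(\log k)$. Our main tool is an exact extremal inequality: for $t\le k/K$, subcubes of codimension $t$ are the most noise-stable subsets of $[k]^m$ of their size, in every dimension and at every noise rate.

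## 1 Introduction

Disentangled representation learning seeks codes in which each unit describes one generative factor. Such codes cannot be learned without inductive biases [2], and several successful biases use a discrete bottleneck [3]. Velasquez Olivera, Thomas and Saad [1] store the units, called slots, as symbol-value pairs in an HRR [4]. They observe good disentanglement, together with graceful degradation under latent noise. As a partial explanation, they bound the capacity of the slots and the dependence between the noisy retrievals. Neither bound changes if the $k^m$ possible codes are reassigned to the samples by an arbitrary bijection, so neither distinguishes a disentangled code from an entangled one. They leave a formal connection to identifiability open.

Existing identifiability results usually impose on the learner the structure they hope to find. Examples are sparse Jacobians [5], additive decoders [6], and restrictions on how slots interact [7, 8]. For discrete factors, Kivva et al. [9] and Zhang, Wang and Gu [10] prove identifiability within structured model classes under a subset condition, which we also use. Other results rely on a family of prediction tasks, together with a low-degree bias [11], a sparsity penalty [12], or a winner-take-all bottleneck [13].

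Less is known about what latent noise does by itself. In variational autoencoders it promotes orthogonal decoder Jacobians [14]. In coding theory, Knagenhjelm and Agrell [15] showed that a maximum-entropy index assignment is optimal for the binary symmetric channel when the reconstruction points are a linear image of the hypercube. This is essentially the binary, additive case of our optimality statement. Interactions between factors change the problem. Bogdanov and Mossel [16] showed that, for large $t$, the most reliable way to extract $t$ bits from a noisy binary string is not to read $t$ coordinates. Thus noise can also reward entanglement. Over $k$ symbols, Chan, Mossel and Neeman [17] showed that reading coordinates is optimal up to a factor $(1+o_k(1))^t$. A bound with such slack cannot identify the minimizers of a loss.

The main contribution of this paper is to show that slot noise selects the true factors, even when they interact strongly and the decoder is unrestricted. The results concern uniform factors, the compositional data of Section 3.1, and lossless codes whose slots are independent and uniform on the same alphabet as the factors. In particular:

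- We prove that disentangled codes minimize the squared reconstruction error at all noise levels simultaneously, for interactions of order $r\le\max(2,k/K)$ and of any strength. The subset condition is necessary and sufficient for them to be the only minimizers.
- For $r\le k/K$, we prove a linear stability bound that does not depend on the numbers of factors and slots. We transfer it to circular-convolution unbinding with many slots, proportional dimension and freshly drawn HRR vectors.
- We remove the slack of [17] for $t\le k/K$. We also show that the resulting inequality, and the disentanglement theorem with it, can fail at order $O(k\log k)$.

## 2 Preliminaries of HRR vectors and noise stability

An HRR vector in $\mathbb R^d$ has independent $\mathcal N(0,1/d)$ entries. Binding $\otimes$ is circular convolution, and bundling is addition. Unbinding uses the index reversal $\dagger$, which satisfies $\langle \mathbf s^\dagger\otimes\mathbf z,\mathbf c\rangle=\langle\mathbf z,\mathbf s\otimes\mathbf c\rangle$.

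Let $\mu$ be the uniform measure on $[k]^m$, with $k\ge2$, and let $Z\sim\mu$. Every function $f$ has an orthogonal Efron–Stein decomposition $f=\sum_{S\subseteq[m]}f_S$. The component $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them [18, Ch. 8]. We write $W_j(f)=\sum_{|S|=j}\|f_S\|^2$ and $W_j(A)=W_j(\mathbf 1_A)$. Then $W_0(A)=\mu(A)^2$ and $\sum_jW_j(A)=\mu(A)$.

For $0<\rho<1$, a *$\rho$-copy* $Z'$ of $Z$ keeps each coordinate independently with probability $\rho$ and otherwise resamples it uniformly. The noise stability of $A$ is
$$\operatorname{Stab}_\rho(A)=\Pr(Z\in A,\ Z'\in A)=\sum_j\rho^jW_j(A).$$
Throughout, we define $\alpha\in(0,1)$, $\omega$ and $\kappa$ by
$$k^{-\alpha}=\rho+\frac{1-\rho}{k},\qquad \omega=\alpha(1-\alpha),\qquad\kappa=\omega k^{-7}.$$
A *subcube* $Q_t$ of codimension $t$ fixes $t$ coordinates. In any ambient dimension,
$$W_j(Q_t)=\binom tj(k-1)^jk^{-2t},\qquad \operatorname{Stab}_\rho(Q_t)=\mu(Q_t)^{1+\alpha}.$$
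For a map $F$ from $[k]^m$ to a finite set, $W_j[F]$ denotes the sum of $W_j$ over its level sets, which we call *cells*. Hence $\sum_jW_j[F]=1$ and $\Pr(F(Z)=F(Z'))=\sum_j\rho^jW_j[F]$.

## 3 Noisy slots for disentanglement

### 3.1 Data model and architecture

The factors $U=(U_1,\dots,U_n)$ are uniform on $[k]^n$, with $n\ge2$. We observe $\mathbf x=g(U)$ for an unknown injective map $g$ into a Euclidean space. We call $g$ *compositional of order $r$* if
$$\tfrac12\|g(u)-g(u')\|^2=\sum_{T\subseteq[n],\ 1\le|T|\le r}w_T\,\mathbf 1[u_T\ne u'_T],\qquad w_T\ge0. \tag{1}$$
The sets with $w_T>0$ are the *groups*. They may overlap, their weights are arbitrary, and no factor needs a group of its own. There are three standard examples.

- **Tokens.** The vector $\mathbf x$ concatenates one-hot tokens, each an arbitrary injective function of some $u_T$. Then $w_T$ counts the tokens that depend on $T$.
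- **Symbolic structures.** Each group binds the fillers of its factors to a role vector of norm $\sqrt{w_T}$, and the results are bundled. Equation (1) holds for tensor product binding [19] with orthonormal fillers and orthogonal roles.
- **Kernel features.** The map $g$ is the feature map of a polynomial kernel, with nonnegative coefficients, in the number of agreeing factors.

The *separation* of factor $i$ is
$$\gamma_i=\min_{j\ne i}\ \sum_{T\ni i,\ T\not\ni j}w_T .$$
We call $g$ *separated* if every $\gamma_i$ is positive. This is the subset condition of [9, 10], and the discrete form of structural sparsity [5].

An encoder, possibly randomized, maps $\mathbf x$ to codebook indices $Z\in[k]^m$, where $m\ge n$. We call the code *admissible* if it is lossless and factorial, meaning that $U$ is a function of $Z$ and that $Z$ is uniform. When $m=n$, every injective encoder is admissible, and these are the codes that attain the codebook bound $m\log k$ of [1]. A code is *disentangled* if
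$$U_i=\pi_i(Z_{\sigma(i)})\quad\text{for all } i,$$
for an injection $\sigma:[n]\to[m]$ and permutations $\pi_i$ of $[k]$. Its remaining slots are independent of the data.

### 3.2 Slot noise and loss function

Each slot passes independently through the same channel, producing $Y_l$. Let $Z'_l$ be a fresh sample from the posterior of $Z_l$ given $Y_l$. We call the channel *symmetric with reliability $\rho$* if $Z'$ is a $\rho$-copy of $Z$.

Erasing a slot with probability $1-\rho$ is one example. Another is the unbinding model of [1], in which $Y_l=\mathbf c_{Z_l}+\mathcal N(0,\frac md\mathbf I)$, with an orthonormal codebook. Here the resampling kernel is positive semidefinite and invariant under permutations of the codewords. It therefore has the required form for some $\rho\in(0,1)$, whether or not $Y_l$ is quantized to its nearest codeword.

The loss of a code is the error of its best decoder, $\mathcal L=\mathbb E\|\mathbf x-\mathbb E[\mathbf x\mid Y]\|^2$. Write $U'=U(Z')$. Since $U$ and $U'$ are independent and identically distributed given $Y$, an admissible code has
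$$\mathcal L=\tfrac12\mathbb E\|g(U)-g(U')\|^2=\sum_Tw_T\Big(1-\sum_j\rho^jW_j[U_T]\Big). \tag{2}$$
All disentangled codes have the same loss, $\mathcal L^*=\sum_Tw_T(1-k^{-\alpha|T|})$.

### 3.3 Optimality of disentangled codes

**Theorem 1 (Optimal codes are disentangled).** *There is an absolute constant $K$ with the following property. Let $g$ be compositional of order $r$, and let the slot channel be symmetric with reliability $\rho\in(0,1)$. Assume one of:*

- *(a) $k\ge Kr$;*
- *(b) $r\le2$;*
- *(c) $\rho>\rho_0$, where $\rho_0<1$ depends on $g$ and $m$.*

*Then:*

1. *Every admissible code has $\mathcal L\ge\mathcal L^*$.*
2. *The disentangled codes are the only admissible minimizers if and only if $g$ is separated.*
3. *Under (a), every admissible code has an injection $\sigma$ and permutations $\pi_i$ such that*
$$\mathcal L-\mathcal L^*\ \ge\ c\sum_{i=1}^n\gamma_i\Pr\big(U_i\ne\pi_i(Z_{\sigma(i)})\big),\qquad c=\frac{\kappa\rho\,k^{1-r}}{19200\,r^2}. \tag{3}$$

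*Proof outline.* By (2), the loss measures the noise stability of the cells of each $U_T$. Under (a), Theorem 2 below bounds this cell by cell. Its remainder term controls a submodular function of $T$, so we can intersect groups until a single factor remains. That factor has little weight above level one and therefore lives in a single slot. Appendix A.4 gives the full proof, including (b) and (c).

**Interpretation.** Without noise, all admissible codes have zero loss. Under (a) or (b), any reliability in $(0,1)$ breaks this tie in favor of the same codes. The objective uses no labels, weights or groups, and it does not constrain the decoder. Under (a), inequality (3) also covers inexact optimization, with a constant independent of $n$, $m$ and the weights.

### 3.4 Noise stability of subcubes

**Theorem 2 (Subcubes are the most stable sets).** *There is an absolute constant $K_0$ such that the following holds for all integers $m\ge t\ge1$ and $k\ge K_0t$, and all $\rho\in(0,1)$. If $A\subseteq[k]^m$ has measure $k^{-t}$, then*
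$$\operatorname{Stab}_\rho(Q_t)-\operatorname{Stab}_\rho(A)\ \ge\ \frac\kappa8\sum_j\rho^j\big(W_j(Q_t)-W_j(A)\big)_+ . \tag{4}$$
*The left side vanishes only if $A$ is a subcube.*

We take $K=2K_0$ in Theorem 1.

*Proof outline.* We slice $A$ along a coordinate and use induction, as in the tensorization of hypercontractivity. The one-coordinate inequality needed for the exponent $1+\alpha$ is false. However, it fails only when the coordinate is almost constant on $A$. We are free to choose the coordinate. If every coordinate is almost constant, then $A$ is either a single point or extremely small. A correction to the bound $\mu^{1+\alpha}$, vanishing at $\mu=k^{-t}$, handles the extremely small sets. See Appendices A.1 and A.2.

**Common randomness.** Suppose two parties hold $Z$ and a $\rho$-copy $Z'$, and each outputs a uniform element of $[k]^t$, where $t\le k/K_0$. By Cauchy–Schwarz and Theorem 2, they agree with probability at most $(\rho+(1-\rho)/k)^t$. Reading the first $t$ symbols is therefore exactly optimal for the problem of [17] in this range.

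### 3.5 Cross-talk of the HRR latent channel

In an actual HRR the retrieval errors are dependent. Consider the following channel. On each pass, draw independent HRR symbols $\mathbf s_1,\dots,\mathbf s_m$, HRR codewords $\mathbf c_1,\dots,\mathbf c_k$, and uniform permutations $\psi_1,\dots,\psi_m$ of $[k]$. Form
$$\mathbf z=\sum_{l=1}^m\mathbf s_l\otimes\mathbf c_{\psi_l(Z_l)}.$$
Let $\mathbf c_{b_l}$ be the codeword nearest to $\mathbf s_l^\dagger\otimes\mathbf z$. The decoder receives only the indices $Y_l=\psi_l^{-1}(b_l)$. No external noise is added.

**Proposition 1 (Unbinding supplies the bias).** *Let $k\ge Kr$ and $v>0$. There is $m_0=m_0(k,r,v)$ such that, for $m\ge m_0$ and $d=\lceil m/v\rceil$, all three conclusions of Theorem 1 hold for this channel and every compositional $g$ of order $r$ with $n\le m$ factors. Here $\mathcal L^*$ is the loss of the disentangled codes on this channel, and $c$ is replaced by a positive constant depending only on $k,r,v$.*

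*Proof outline.* The eigenvalues of the resampling kernel converge uniformly to those of a memoryless channel. The remainder in (4) absorbs the difference, so the conclusion is exact at finite $m$. See Appendix A.5.

## 4 Consequences and analysis

The statements in this section are proved in Appendices A.6 and A.7.

### 4.1 Unconstrained encoders

When $m=n$, admissibility need not be imposed. For an arbitrary deterministic encoder, let $\mathcal L_{\rm clean}$ and $\mathcal L_{\rm noisy}$ be the errors of the best decoders from $Z$ and from $Y$.

**Corollary 1.** *Assume the hypotheses of Theorem 1, with $g$ separated and $m=n$. Let $0<\theta<\min_i\gamma_i/(2\sum_Tw_T)$. Among all deterministic encoders, the minimizers of $\mathcal L_{\rm clean}+\theta\mathcal L_{\rm noisy}$ are exactly the disentangled codes.*

### 4.2 Perturbed generators

The main effects may have any additional geometry, and (1) need only hold approximately.

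**Corollary 2.** *Assume the hypotheses of Theorem 1(a), with $g$ separated. Let $f(u)=\sum_if_i(u_i)$ be any additive map, and suppose that*
$$\|\tilde g(u)-\tilde g(u')\|^2=\|g(u)-g(u')\|^2+\|f(u)-f(u')\|^2+2\sum_{V\subseteq[n]}E_V(u_V,u'_V),$$
*where $\sum_{V\ni i}\|E_V\|_\infty\le c\gamma_i/8$ for every $i$. Then (3) holds for the data $\tilde g(U)$, with $c/2$ in place of $c$.*

### 4.3 When robustness entangles

**Proposition 2 (Two obstructions).**

1. *For every sufficiently large prime power $k$, there are a separated compositional generator of order at most $60k\lceil\ln k\rceil$, a reliability $\rho$, and an admissible code with $m=n$ and $\mathcal L<\mathcal L^*$.*
2. *Let $g$ be compositional, let $m=n+1$, and allow dependent slots. For all sufficiently small positive erasure probabilities, any bijective recoding of $U$ followed by a parity slot beats every lossless code in which each slot is a function of one factor.*

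Thus both the bound on the interaction order and the absence of redundancy are needed.

## 5 Discussion

We have shown that, for uniform compositional data of low enough order, the two properties observed in [1] are linked. Limited slot capacity prevents factors from merging, and slot independence prevents error-correcting redundancy. These two constraints still allow every bijective recoding. Noise then selects the factors, provided that they are separated.

This suggests a design rule: include the slot noise in the training objective, and keep the code free of redundancy. It also gives large alphabets a role, since the interaction order tolerated at all noise levels grows linearly with $k$, up to a logarithm. Natural next steps are to close that logarithmic gap, to treat nonuniform factors, and to analyze gradient-based training.

## Appendix A. Proofs of theoretical results

In A.1 and A.2, "for large $k$" means for $k$ above an absolute constant. In particular, the threshold does not depend on $\rho$.

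### A.1 A one-coordinate inequality

For a probability vector $p$ on $[k]$ and $s\in[0,1]$, put $x_{ab}=\sqrt{p_ap_b}$ and
$$R_p(s)=\sum_ap_a^{1+s}+\frac{k^s-1}{k-1}\sum_{a\ne b}x_{ab}^{1+s},$$
where the second sum is over ordered pairs. Let $\mathbb E_b$ denote the uniform average over $b\in[k]$. The definition of $\alpha$ gives $(1-\rho)k^{\alpha-1}=(k^\alpha-1)/(k-1)$, and hence
$$R_p(\alpha)=\rho\,\mathbb E_b(kp_b)^{1+\alpha}+(1-\rho)\big(\mathbb E_b(kp_b)^{(1+\alpha)/2}\big)^2. \tag{5}$$

**Lemma 1.** *There is an absolute constant $C_0\ge2$ such that the following holds for large $k$ and all $\alpha\in(0,1)$. Put $\delta=1-\min p/\max p$ and $e_k=14k^{-1/2}\ln^2k$.*

- *(i) Always, $R_p(\alpha)\le1+e_k\omega$.*
- *(ii) If $\max p\le1-C_0/k$, then $R_p(\alpha)\le1-\omega\delta^2k^{-5}$.*

*Proof.* For smooth $\phi$,
$$(1-\alpha)\phi(0)+\alpha\phi(1)-\phi(\alpha)=\int_0^1\Gamma(s)\phi''(s)\,ds, \tag{6}$$
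where $\Gamma(s)=\min(s,\alpha)(1-\max(s,\alpha))\ge0$ and $\int\Gamma=\omega/2$. We have $R_p(0)=R_p(1)=1$. With $\xi(x)=x^{1+s}\ln^2x$ and $\xi(0)=0$,
$$R_p''(s)=\frac1{k-1}\sum_{a\ne b}\Big[\frac{\xi(p_a)+\xi(p_b)}2-\xi(x_{ab})+\frac{\xi(kx_{ab})}k\Big]. \tag{7}$$

**Step 1: the general bound.** Call an entry *small* if it is at most $e^{-4}$. Fewer than 55 entries are not small.

The function $u\mapsto\xi(e^u)$ has second derivative $e^{(1+s)u}\big((1+s)^2u^2+4(1+s)u+2\big)$, so it is convex for $u\le-4$. For two small entries this gives $\xi(x_{ab})\le(\xi(p_a)+\xi(p_b))/2$, and their bracket in (7) is nonnegative.

If $x_{ab}\ge k^{-1/2}$, then $\xi(kx_{ab})/k\ge\xi(x_{ab})$, and the bracket is again nonnegative. At most $110(k-1)$ pairs remain. Each has bracket at least $-\xi(x_{ab})\ge-\frac14k^{-1/2}\ln^2k$. Thus $R_p''\ge-2e_k$, and (6) gives (i).

**Step 2: all entries are small.** Let $p_1\ge p_2$ be the two largest entries, and put $q=kp_1\le e^{-4}k$. Then $q-1=\sum_b(p_1-p_b)\ge\delta/k$. Since $p_2\ge(1-p_1)/(k-1)$,
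$$(kx_{12})^2\ge\frac{q(k-q)}{k-1}=1+\frac{(q-1)(k-1-q)}{k-1}\ge1+\frac\delta{2k}.$$
Hence $\xi(kx_{12})\ge(\delta/8k)^2$. Keeping only this term for the pairs $(1,2)$ and $(2,1)$ in (7) gives $R_p''\ge\delta^2/(32k^4)$. By (6), (ii) follows for $k\ge64$.

**Step 3: the largest entry is not small.** Write $p_1=1-\eta$, where $C_0/k\le\eta<1-e^{-4}$. Let $p'$ be $p$ conditioned on the other entries, viewed as a probability vector on $[k]$. Put $x=\sqrt{\eta(1-\eta)/(k-1)}$. Concavity gives $\sum_{b\ne1}x_{1b}^{1+\alpha}\le(k-1)x^{1+\alpha}$. Applying (i) to $p'$, we get
$$R_p(\alpha)\le\phi(\alpha)+e_k\omega\eta^{1+\alpha},\qquad \phi(s)=(1-\eta)^{1+s}+\eta^{1+s}+2(k^s-1)x^{1+s}.$$
Here $\phi(0)=\phi(1)=1$ and $\phi''\ge\xi(\eta)-2\xi(x)$.

Put $L=\ln(1/\eta)\ge e^{-4}$ and $B=\eta/x\ge\sqrt{C_0/2}$. Then
$$\xi(x)/\xi(\eta)\le B^{-1}(1+e^4\ln B)^2\le\tfrac14$$
once the absolute constant $C_0$ is large enough. So $\phi''\ge\xi(\eta)/2$. Applying (6) to $\phi$ and to $s\mapsto\eta^{1+s}$ gives
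$$1-\phi(\alpha)\ge\tfrac12\eta^{1+\alpha}\big[(1-\alpha)e^{\alpha L}+\alpha e^{-(1-\alpha)L}-1\big].$$
The bracket vanishes at $L=0$, and its derivative in $L$ is $\omega e^{\alpha L}(1-e^{-L})$. It is therefore at least $c_0\omega$, where $c_0=\int_0^{e^{-4}}(1-e^{-L})\,dL>0$. Since $\eta\ge1/k$, for large $k$ we obtain
$$1-R_p(\alpha)\ge(c_0/2-e_k)\,\omega\eta^{1+\alpha}\ge\omega k^{-5}.\qquad\square$$

### A.2 Proof of Theorem 2 (subcubes are the most stable sets)

Put $\varepsilon=\kappa/8$. Fix any sequence $\lambda_j\in[(1-\varepsilon)\rho^j,\rho^j]$. Define the positive quadratic form and the ratio
$$N(f)=\sum_j\lambda_jW_j(f),\qquad h=N(\mathbf 1_{Q_t})/\operatorname{Stab}_\rho(Q_t)\in[1-\varepsilon,1].$$
For $\mu>0$ put $y=(k^{-t}/\mu)^{1/4}$ and
$$\Theta(\mu)=\mu\big(1+\kappa(y-1)^2\big)=(1+\kappa)\mu-2\kappa k^{-t/4}\mu^{3/4}+\kappa k^{-t/2}\mu^{1/2},$$
with $\Theta(0)=0$. We prove, by induction on $m\ge0$, that every $B\subseteq[k]^m$ satisfies
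$$N(\mathbf 1_B)\le h\,\Theta(\mu(B))^{1+\alpha}. \tag{8}$$

This implies the theorem. Since $\Theta(k^{-t})=k^{-t}$, it gives $N(\mathbf 1_A)\le N(\mathbf 1_{Q_t})$. Choosing $\lambda_j=(1-\varepsilon)\rho^j$ when $W_j(Q_t)>W_j(A)$, and $\lambda_j=\rho^j$ otherwise, yields (4). If the left side of (4) vanishes, then $W_j(A)\ge W_j(Q_t)$ for all $j$. The totals agree, so all the weights agree, and $A$ is a subcube by Lemma 2 below.

To prove (8), we may assume $\mu=\mu(B)>0$. If $m=0$, then $B$ is a single point, which Step 6 covers. So let $m\ge1$.

**Step 1: slicing.** Fix a coordinate. Let $f_b$ be the slices of $f=\mathbf 1_B$, let $\mu_b$ be their measures, and put $\bar f=\mathbb E_bf_b$. Then
$$W_j(f)=W_j(\bar f)+\mathbb E_bW_{j-1}(f_b-\bar f).$$
Put $\tilde\rho=\rho/(1-\varepsilon)$, so that $\lambda_{j+1}\le\tilde\rho\lambda_j$ and $\tilde\rho-\rho\le\kappa/4$. Concavity gives $1-k^{-\alpha}\ge\alpha(1-1/k)$. Thus $1-\rho\ge\alpha\ge\varepsilon$, and $\tilde\rho\le1$. It follows that
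$$N(f)\le N(\bar f)+\tilde\rho\,\mathbb E_bN(f_b-\bar f)=\tilde\rho\,\mathbb E_bN(f_b)+(1-\tilde\rho)N(\bar f).$$
By the triangle inequality, $N(\bar f)\le(\mathbb E_b\sqrt{N(f_b)})^2$.

Let $\bar\Theta=\mathbb E_b\Theta(\mu_b)$ and $p_b=\Theta(\mu_b)/(k\bar\Theta)$, and define $\delta$ from $p$ as in Lemma 1. Each value $(kp_b)^{(1+\alpha)/2}$ exceeds the smallest such value by at most $\delta$ times itself. The variance of these values is therefore at most $\delta^2\mathbb E_b(kp_b)^{1+\alpha}\le k\delta^2$. The induction hypothesis and (5) give
$$N(f)\le h\,\bar\Theta^{1+\alpha}\big(R_p(\alpha)+k\kappa\delta^2/4\big). \tag{9}$$

**Step 2: averaging the correction.** Put $G_b=\mu_b/\mu$, which has mean one, and $J=1-\mathbb E_b\sqrt{G_b}\ge0$. We have $\mathbb E G^{3/4}\ge(1-J)^{3/2}\ge1-\frac32J$. The expansion of $\Theta$ then gives
$$\bar\Theta-\Theta(\mu)\le\kappa\mu J\,y(3-y). \tag{10}$$

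In terms of $v=1/y$, the function $\Theta(\mu)/\mu^{1/4}$ is a positive multiple of $(1+\kappa)v^3-2\kappa v^2+\kappa v$. This is increasing, since its derivative has discriminant $4\kappa^2-12\kappa<0$. Hence $1-\delta\le(\min G/\max G)^{1/4}$, and so $\sqrt{G_b}-\sqrt{\min G}\le2\delta\sqrt{G_b}$. Therefore
$$J\le\operatorname{Var}\sqrt G\le4\delta^2. \tag{11}$$

**Step 3: a coordinate that is not almost constant.** Suppose some coordinate has $\max p\le1-C_0/k$, and slice along it. By (10) and (11), $\bar\Theta\le(1+9\kappa\delta^2)\Theta(\mu)$. By Lemma 1(ii), the last factor in (9) is at most $1-(k^2-k/4)\kappa\delta^2$. Since $k^2-k/4\ge18$, inequality (8) follows.

**Step 4: all coordinates are almost constant.** From now on, every coordinate has $\max p>1-C_0/k$. Fix one, and let $\mu_1$ be its largest slice measure. If $0<\mu_b\le\mu_1$, then $\Theta(\mu_1)/\mu_1\le2\Theta(\mu_b)/\mu_b$. Indeed, $1+\kappa(y-1)^2$ lies in $[1,2]$ for $y\le1$ and increases for $y\ge1$. Hence $\mu_b/\mu_1\le2p_b/p_1$.

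Let $X$ be uniform on $B$. Summing over $b\ne1$ shows that, for large $k$, each coordinate of $X$ differs from its most likely value with probability at most $\eta_0=4C_0/k$.

**Step 5: very small sets.** Suppose $\mu\le k^{-t-14}$, so that $y\ge6$ and $\kappa y^2\ge\omega$. For any coordinate, $\mathbb E\sqrt G\le k^{-1/2}+\sqrt{\eta_0}\le\frac12$ for large $k$. Thus $J\ge\frac12$, and (10) gives
$$\frac{\bar\Theta}{\Theta(\mu)}\le1-\frac{\kappa y^2}{4(1+\kappa y^2)}\le1-\frac\omega5.$$
By Lemma 1(i), the last factor in (9) is at most $1+\omega/5$ for large $k$. So (8) follows.

**Step 6: the remaining sets are points.** Suppose $\mu>k^{-t-14}$. Subadditivity of entropy gives
$$\ln|B|\le m(\ln2+\eta_0\ln k)\le\tfrac m2\ln k$$
for large $k$. Hence $\mu\le k^{-m/2}$, and $m<2t+28\le30t$. If $K_0\ge240C_0$, then $m\eta_0<\frac12$. By a union bound, a single point carries more than half of the uniform measure on $B$. So $|B|=1$.

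A single point is a subcube of codimension $m$. If $m=t$, then (8) is an equality by the definition of $h$. Otherwise $y=k^{(m-t)/4}$ satisfies $|y-1|\ge\frac12$, and
$$h\,\Theta(\mu)^{1+\alpha}\ge(1-\kappa/8)(1+\kappa/4)\mu^{1+\alpha}\ge\mu^{1+\alpha}\ge N(\mathbf 1_B).$$
Taking $K_0$ large enough for all the conditions on $k$ completes the induction. $\square$

### A.3 Two classical tools

The first lemma is the edge-isoperimetric inequality of Harper and Lindsey [20, 21]. We include the standard entropy proof.

**Lemma 2.** *If $\mu(A)=k^{-t}$, then $\sum_jjW_j(A)\ge t(1-1/k)\mu(A)$, with equality exactly for subcubes.*

*Proof.* Let $X$ be uniform on $A$. Let $n_l$ count the points of $A$ on the line through $X$ in direction $l$. Then $\sum_jjW_j(A)=\mu(A)\sum_l\mathbb E(1-n_l/k)$. Concavity of the logarithm gives
$$1-n_l/k\ge(1-1/k)(1-\log_kn_l),$$
with equality only for $n_l\in\{1,k\}$. With entropies in base $k$,
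$$\sum_l\mathbb E\log_kn_l=\sum_lH(X_l\mid X_{-l})\le H(X)=m-t.$$
This proves the inequality. At equality, the chain rule with $X_l$ placed first gives $H(X_l\mid X_{-l})=H(X_l)$ for every $l$. So $A$ is a product set whose sides have size $1$ or $k$. Conversely, subcubes attain equality. $\square$

The second lemma is a vector-valued form of the Friedgut–Kalai–Naor theorem [22]. Versions for larger alphabets and product spaces appear in [23, 24], and splitting the coordinates into two independent parts is a standard way to prove such results.

**Lemma 3.** *Let $F:[k]^m\to[k]$ have a uniform output, and put $\epsilon=\sum_{j\ge2}W_j[F]$. There are a coordinate $l$ and a map $\varphi$ with $\Pr(F(Z)\ne\varphi(Z_l))\le300\epsilon$.*

*Proof.* We may assume $\epsilon\le\frac14$. View $F$ as a one-hot vector. Let $F_l$ be its level-one components, and put $b_l=\|F_l\|^2$ and $B=\sum_lb_l=1-1/k-\epsilon\ge\frac14$.

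For $I\subseteq[m]$, write $Z=(v,w)$ with $v=Z_I$, and let $(v',w')$ be an independent copy. Let $E_1$ be the event $F(v,w)\ne F(v',w)$, and let $E_2$ be the event $F(v,w)\ne F(v,w')$. By Parseval, $\Pr(E_1)\ge\sum_{l\in I}b_l$ and $\Pr(E_2)\ge\sum_{l\notin I}b_l$.

On $E_1\cap E_2$, the vector $F(v,w)-F(v',w)-F(v,w')+F(v',w')$ is nonzero, with integer entries summing to zero. Its squared norm is then at least 2, while its mean square is at most $4\epsilon$. So $\Pr(E_1\cap E_2)\le2\epsilon$.

Let $E_1'$ be the event that $\sum_{l\in I}(F_l(v_l)-F_l(v_l'))$ has norm greater than $1/\sqrt2$. This vector approximates $F(v,w)-F(v',w)$, whose norm is $0$ or $\sqrt2$, with mean square error at most $2\epsilon$. Thus $\Pr(E_1\triangle E_1')\le4\epsilon$. Define $E_2'$ in the same way from $w,w'$. The events $E_1'$ and $E_2'$ are independent, so
$$\Pr(E_1)\Pr(E_2)\le\Pr(E_1'\cap E_2')+8\epsilon\le18\epsilon.$$

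Averaging over a uniform $I$ gives $B(B-\max_lb_l)\le\sum_{l\ne l'}b_lb_{l'}\le72\epsilon$. The best guess of $F$ from $Z_l$ succeeds with probability at least $\mathbb E\|\mathbb E[F\mid Z_l]\|^2=1/k+b_l$. For the largest $b_l$, this is at least $1-289\epsilon$. $\square$

### A.4 Proof of Theorem 1 (optimal codes are disentangled)

An admissible code is specified by a map $U:[k]^m\to[k]^n$ with uniform output. Every cell of $U_T$ has measure $k^{-|T|}$. For all $T\subseteq[n]$, define
$$e(T)=\sum_jjW_j[U_T]-|T|(1-1/k).$$
By Lemma 2, $e(T)\ge0$, with equality exactly when all cells of $U_T$ are subcubes.

**Step 1: optimality.** We show that $\mathcal L\ge\mathcal L^*$, and that equality forces $e(T)=0$ for every group $T$. Under (a), this follows from (2) and Theorem 2.

Under (b), let $A$ be a cell of measure $\mu=k^{-t}$, with $t\le2$. We claim that $W_1(A)\le W_1(Q_t)$. For $t=1$ this is Parseval. For $t=2$ we use a linear programming bound whose binary case is in [25]. The Markov kernel that moves every coordinate to a uniformly chosen different value has eigenvalue $(-1/(k-1))^j$ on level $j$. Its quadratic form is nonnegative on $\mathbf 1_A$, so
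$$0\le\mu^2-\frac{W_1(A)}{k-1}+\frac{\mu-\mu^2-W_1(A)}{(k-1)^2}.$$
Since $\mu=k^2\mu^2$, this says $W_1(A)\le2(k-1)\mu^2=W_1(Q_2)$. For both values of $t$,
$$\operatorname{Stab}_\rho(Q_t)-\operatorname{Stab}_\rho(A)=(\rho-\rho^2)\big(W_1(Q_t)-W_1(A)\big)+\sum_{j\ge3}(\rho^2-\rho^j)W_j(A)\ge0.$$
At equality all the weights agree, so $A$ is a subcube by Lemma 2.

Under (c), equation (2) gives
$$\mathcal L-\mathcal L^*=(1-\rho)\sum_Tw_Te(T)+O((1-\rho)^2).$$
If the sum vanishes, all cells of all groups are subcubes, and $\mathcal L=\mathcal L^*$ for every $\rho$. Otherwise $\mathcal L>\mathcal L^*$ for $\rho$ near 1. There are finitely many maps $U$, so a single $\rho_0$ works for all of them.

**Step 2: uniqueness.** The quantity $\sum_jjW_j[U_T]$ is the sum over $l$ of the probability that resampling slot $l$ changes $U_T$. That event is the union, over $i\in T$, of the events that $U_i$ changes. Hence $e$ is submodular. Since $e\ge0$, we get $e(T\cap T')\le e(T)+e(T')$.

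Suppose $g$ is separated. Then $\{i\}$ is an intersection of groups, so a minimizer has
$$0=e(\{i\})=\sum_{j\ge2}(j-1)W_j[U_i].$$
By Lemma 3, $U_i$ is a function of one slot. The function is a permutation because $U_i$ is uniform. Distinct factors use distinct slots because they are independent.

Suppose instead that $\gamma_i=0$. Then some $j\ne i$ lies in every group that contains $i$. Modify a disentangled code so that it stores $U_i+U_j\bmod k$ in place of $U_i$. For every group $T$, the cells of $U_T$ are unchanged. This entangled code therefore has loss $\mathcal L^*$.

**Step 3: a submodular deficit.** Assume (a) from now on. Define
$$D(T)=|T|(k-1)-k^{|T|}W_1[U_T].$$
In $L^2([k]^m)$, let $\Pi_T$ project onto the functions of $U_T$, and let $P_1$ project onto level one. The normalized cell indicators form an orthonormal basis of the range of $\Pi_T$. So $k^{|T|}W_1[U_T]=\operatorname{tr}(\Pi_TP_1)$.

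The factors are independent, so their own Efron–Stein decomposition gives $\Pi_T=\sum_{V\subseteq T}\Pi^V$ for orthogonal projections $\Pi^V$. Each $\operatorname{tr}(\Pi^VP_1)$ is nonnegative. Hence $D$ is submodular. Dividing $\operatorname{Stab}_\rho(Q_t)-\operatorname{Stab}_\rho(A)\ge0$ by $\rho$ and letting $\rho\to0$ shows that $D(T)\ge0$ for $|T|\le2r$. Therefore
$$D(T\cap T')\le D(T)+D(T')\qquad\text{whenever }|T|,|T'|\le r. \tag{12}$$

Let $W_j^*(T)=k^{|T|}W_j(Q_{|T|})$ and $\Delta_T=\sum_j\rho^j(W_j^*(T)-W_j[U_T])$, so that $\mathcal L-\mathcal L^*=\sum_Tw_T\Delta_T$. Summing (4) over the cells of a group $T$ gives
$$\Delta_T\ge\frac\kappa8\sum_j\rho^j\big(W_j^*(T)-W_j[U_T]\big)_+\ge\frac{\kappa\rho}{8k^r}D(T). \tag{13}$$

**Step 4: isolating one factor.** Suppose $\gamma_i>0$. For each $j\ne i$, averaging yields a group $T_j$ that contains $i$, omits $j$, and satisfies $\gamma_iD(T_j)\le\sum_{T\ni i}w_TD(T)$. Take one of these groups, and intersect it with $T_j$ for each of its elements $j\ne i$. This writes $\{i\}$ as an intersection of at most $r$ of them. By (12),
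$$\gamma_iD(\{i\})\le r\sum_{T\ni i}w_TD(T).$$
The same inequality is trivial when $\gamma_i=0$.

Put $\epsilon_i=\sum_{j\ge2}W_j[U_i]$, so that $D(\{i\})=k\epsilon_i$. Summing over $i$ and using (13), we obtain
$$\sum_Tw_T\Delta_T\ge\frac{\kappa\rho\,k^{1-r}}{8r^2}\sum_i\gamma_i\epsilon_i. \tag{14}$$

**Step 5: aligning the slots.** Lemma 3 predicts $U_i$ from one slot with error at most $300\epsilon_i$. If the predictor misses $q$ values, its error is at least $q/k$, and changing it at $q$ points makes it a permutation. This at most doubles the error.

Two factors with error below $\frac14$ cannot share a slot. Otherwise one would predict the other with probability above $\frac12$, contradicting independence. Assign all other factors to distinct unused slots, which multiplies their errors by at most 4. The final errors are at most $2400\epsilon_i$, and (14) gives (3). $\square$

**Remark on unequal cardinalities.** A factor with $k^q$ values can be modeled as a block of $q$ factors that always occur together. Suppose each block is an intersection of groups. Under any of (a)–(c), Step 2 shows that the cells of each block are subcubes for every minimizer. Cells of different blocks are independent events, so they fix disjoint sets of coordinates. Different blocks therefore occupy disjoint sets of slots.

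### A.5 Proof of Proposition 1 (unbinding supplies the bias)

**Step 1: eigenvalues.** Put $a_l=\psi_l(Z_l)$ and $E=\{l:b_l\ne a_l\}$. The set $E$ is exchangeable and independent of $Z$. Given $Z$ and $E$, the wrong outputs are independent and uniform on the $k-1$ wrong values. The channel is thus a symmetric Markov kernel, with eigenvalue
$$\tau_j=\mathbb E\big(-1/(k-1)\big)^{|E\cap[j]|}$$
on level $j$. Consequently (2) holds with $\tau_j^2$ in place of $\rho^j$.

**Step 2: finitely many slots.** Fix $J$ and let $m\to\infty$. Consider the scores $\langle\mathbf z,\mathbf s_l\otimes\mathbf c_b\rangle$ for $l\le J$ and $b\in[k]$. The Fourier coefficients of an HRR vector are independent standard complex Gaussians, apart from conjugate symmetry and at most two real frequencies. Parseval and the law of large numbers give the following limits in probability, for $l,l'\le J$:
$$\|\mathbf c_b\|^2\to1,\qquad\langle\mathbf s_l\otimes\mathbf c_b,\ \mathbf s_{l'}\otimes\mathbf c_{b'}\rangle\to\mathbf 1[l=l',b=b'],$$
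$$\langle\mathbf c_a^\dagger\otimes\mathbf s_l\otimes\mathbf c_b,\ \mathbf c_a^\dagger\otimes\mathbf s_{l'}\otimes\mathbf c_{b'}\rangle\to\mathbf 1[l=l',b=b']\,(1+\mathbf 1[a=b]). \tag{15}$$
So the first $J$ terms of $\mathbf z$ contribute $\mathbf 1[b=a_l]+o(1)$ to the scores.

Condition on the codewords, on $\mathbf s_1,\dots,\mathbf s_J$, and on all the $a_l$. The other terms of $\mathbf z$ then contribute a centered Gaussian vector. Its covariance is $1/d$ times the sum of the inner products in (15) over $a=a_{J+1},\dots,a_m$. Each value of $a$ has limiting frequency $1/k$, so the covariance tends to $v(1+1/k)\mathbf I$.

The errors in the first $J$ slots therefore converge in law to independent events. Their common probability $q\in(0,1-1/k)$ depends only on $k$ and $v$. Hence $\tau_j\to\tau^j$ for each fixed $j$, where $\tau=1-qk/(k-1)\in(0,1)$.

**Step 3: uniformity in the level.** For $J\le j\le m$,
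$$|\tau_j|\le\mathbb E(k-1)^{-|E\cap[J]|}\longrightarrow\big(1-q+q/(k-1)\big)^J.$$
Since $k\ge3$, the limit tends to zero with $J$. With $\rho=\tau^2$, we conclude that $\zeta_m=\max_{j\le m}|\tau_j^2-\rho^j|\to0$.

**Step 4: absorbing the error.** Both $W_j^*(T)$ and $W_j[U_T]$ sum to one over $j$, and the former vanishes for $j>r$. Replacing $\rho^j$ by $\tau_j^2$ thus changes $\Delta_T$ by at most
$$2\zeta_m\sum_{j\le r}\big(W_j^*(T)-W_j[U_T]\big)_+\le\frac{16\zeta_m}{\kappa\rho^r}\Delta_T,$$
where we used (13). For $m\ge m_0(k,r,v)$, this is at most $\Delta_T/2$. So (3) holds with $c/2$. This gives optimality, and uniqueness for separated $g$. If $g$ is not separated, the entangled code in Step 2 of A.4 still ties. $\square$

### A.6 Proofs of Corollaries 1 and 2

**Corollary 1.** Suppose an encoder leaves a fraction $\nu>0$ of the codes unused. Two independent posterior samples of $U$ given $Z$ differ with probability $\nu$. So $\mathcal L_{\rm clean}\ge\nu\min_i\gamma_i$.

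Changing the encoder on a fraction $\nu$ of the samples makes it a bijection, with zero clean loss. Keep the old noisy decoder. Its outputs lie in the convex hull of the data, so its squared error never exceeds $2\sum_Tw_T$. The noisy loss therefore rises by at most $2\nu\sum_Tw_T$, and the objective strictly falls. Every minimizer is thus a bijection, and Theorem 1 applies. $\square$

**Corollary 2.** The first equality in (2) holds for any generator, so the loss is the sum of three contributions. The contribution of $g$ obeys (3).

The contribution of $f$ is $\sum_j(1-\rho^j)W_j(f\circ U)\ge(1-\rho)\operatorname{Var}f(U)$. Disentangled codes attain equality.

For the last contribution, take $\sigma$ and $\pi_i$ from (3), and compare $U$ with the disentangled code $U_i^\circ=\pi_i(Z_{\sigma(i)})$. The two expectations of $E_V$ differ by at most $4\|E_V\|_\infty\sum_{i\in V}\Pr(U_i\ne U_i^\circ)$. The sum over $V$ is at most half the right side of (3). $\square$

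### A.7 Proof of Proposition 2 (two obstructions)

**Part 1.** We use the cells of a random linear covering code, following the idea of [16]. Put
$$\ell=\lceil\ln k\rceil,\qquad n=m=60k\ell,\qquad u=2\ell+1,\qquad t=n-u.$$
For large $k$, the number of vectors of weight $\ell$ in $\mathbb F_k^n$ is
$$V=\binom n\ell(k-1)^\ell\ge(60k(k-1))^\ell\ge(e^4k^2)^\ell\ge k^{u+3}.$$
Let $M$ be a uniform $u\times n$ matrix, and fix a nonzero syndrome in $\mathbb F_k^u$. The vectors of weight $\ell$ span $V/(k-1)$ lines. Each line contains a preimage of the syndrome with probability $(k-1)k^{-u}$, and these events are pairwise independent. By Chebyshev's inequality, none of them occurs with probability at most $k^{-3}$.

So we can fix $M$ such that all but a fraction $k^{-3}$ of the syndromes have a preimage of weight at most $\ell$. The image of $M$ is a subspace containing more than half of $\mathbb F_k^u$, so $M$ is onto. Every syndrome then has a preimage of weight at most $u$.

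Let $A$ contain one preimage of minimum weight for each syndrome, so that $\mu(A)=k^{-t}$. For $X$ uniform on $A$, we have $\sum_l\Pr(X_l\ne0)\le\ell+uk^{-3}$. For large $k$, it follows that
$$\begin{aligned}
\frac{W_1(A)}{\mu(A)^2}&=\sum_l\Big(k\sum_b\Pr(X_l=b)^2-1\Big)\ge(k-1)n-2k\sum_l\Pr(X_l\ne0)\\
&\ge(k-1)t+k-1-2\ell-2uk^{-2}>(k-1)t.
\end{aligned}$$
Thus $W_1(A)>W_1(Q_t)$, and $\operatorname{Stab}_\rho(A)>\operatorname{Stab}_\rho(Q_t)$ for some small $\rho>0$.

Every $Z\in\mathbb F_k^n$ is uniquely the sum of an element of $\ker M$ and an element of $A$. Let $U_1,\dots,U_t$ be the coordinates of the kernel element in a fixed basis, and let the remaining factors be the entries of $MZ$. This is an admissible code, and the cells of $U_{[t]}$ are translates of $A$. Take $w_{[t]}=1$, and give each singleton a sufficiently small positive weight. The generator is separated, and (2) gives $\mathcal L<\mathcal L^*$.

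**Part 2.** A parity slot corrects any single erasure, so the parity code has loss $O((1-\rho)^2)$. Now consider a lossless code in which each of the $n+1$ slots is a function of one factor. Since $n\ge2$, some factor $i$ is held by only one slot. When that slot is erased, the posterior of $U_i$ is uniform. The loss is therefore at least $(1-\rho)(1-1/k)\sum_{T\ni i}w_T$, and the sum is positive because $g$ is injective. $\square$

## Appendix B. Limitations

**Data and capacity.** The factors are discrete, independent and uniform, and their cardinality equals the codebook size. Equation (1) treats all values of a factor alike. Corollary 2 and the remark in A.4 relax these assumptions only in part. The image benchmarks and the highly overcomplete codebook of [1] lie outside our setting.

**Objective.** We study squared error with noise present in the objective. The model of [1] is trained with cross-entropy and frozen symbols, and the symbols are treated as random only in its analysis. Our results establish an inductive bias of the noisy channel. They do not describe that training procedure, and they give no guarantee on running time or sample size.

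**Constants.** We have not optimized $K$, and the value our proof gives is very large. For small alphabets, Theorem 1 covers pairwise interactions at all noise levels, and interactions of any order at sufficiently low noise. The stability constant in (3) is independent of $n$ and $m$, but it carries a factor $k^{-r-6}$.
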